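\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Embodied Universal Approximation with Half the Hidden Units}
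\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many hidden units a conditional restricted Boltzmann machine needs in order to generate every behavior available to an embodied agent. Let $N$ be the number of relevant sensor states plus the embodied behavior dimension. Mont\'ufar, Ghazi-Zahedi, and Ay showed that $N-1$ hidden units suffice. We prove that $(\frac12+o(1))N$ suffice, for every embodiment and every binary encoding of sensors and actuators, provided that the number $n$ of output units is subexponential in $N$. The constant $\frac12$ is optimal when $n/N\to\infty$, and the subexponential condition cannot be weakened. With no condition on $n$, the exact worst-case value is $N-2$ whenever the behavior dimension is at least two. Our construction also halves the classical bound for restricted Boltzmann machines, which spends one hidden unit on each point in the support of the target distribution.
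\end{abstract}

\section{Introduction}

An agent's body and environment make many of its policies indistinguishable in their effects. A controller therefore needs to represent only one policy for each behavior, and it can be much smaller than a controller that represents all policies. \citet{MGA14} used this observation to give a quantitative form to the principle of cheap design \citep{PB06}. They considered conditional restricted Boltzmann machines (CRBMs) acting on a set $\Scal$ of relevant sensor states, in a sensorimotor loop whose behaviors form a set of dimension $d$. Their main result (Theorem~2 there) is that $|\Scal|+d-1$ hidden units suffice to approximate all behaviors. They assessed the tightness of this bound by an experiment with a simulated hexapod.

The aim of this article is to find the best possible bound of this kind. Write $N=|\Scal|+d$, and let $n$ be the number of output units. We show that
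\[
\big(\tfrac12+o(1)\big)\,N
\]
hidden units suffice whenever $\log n=o(N)$. Nothing is assumed about the number of input units, the position of $\Scal$ in the input cube, or the ratio of $d$ to $|\Scal|$. We also construct sensorimotor loops that require this many units when $n/N\to\infty$. For exponentially many output units the constant exceeds $\frac12$, and for $d\geq 2$ the requirement eventually reaches exactly $N-2$.

The bound $N-1$ goes back to the construction of \citet{LB08}, which assigns a hidden unit to each point of a support set. \citet{MA11} showed that two points can share a unit if they differ in a single bit. This gives no saving for supports without adjacent points. For the full input set $\{0,1\}^k$, \citet[Propositions~18 and~19, Theorem~21]{MAG15} asked whether one unit per non-zero policy entry is necessary. They obtained savings for policies whose rows have a common support, and the bound $\min\{2^k-1,\,3n2^k/(k+2)\}$ for deterministic policies, which improves on $2^k-1$ only for $n<(k+2)/3$. \citet{MR17} proved that $O(2^v\log v/v)$ hidden units approximate all distributions on $v$ bits. With $v=k+n$, this helps when $N$ is close to $2^{k+n}$. We know of no published bound that saves a constant factor for arbitrary sparse supports.

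The constant $\frac12$ has a familiar origin. A perceptron stores about two random bits per weight \citep{Cover65}, and an $N\times N$ sign matrix is the sign pattern of a real matrix of rank at most $(\frac12+o(1))N$ \citep{AFR85}. These facts concern real feature vectors that are generic or freely chosen. The hidden units of a CRBM instead provide threshold functions on a prescribed subset of a cube, which may be far from general position. Moreover, a stochastic policy has several actions for one input, so its entries cannot be told apart by the input alone. Most of our work goes into these two difficulties.

Section~\ref{sec:loop} recalls the sensorimotor loop. Section~\ref{sec:sparse} relates behaviors to sparse policies. Section~\ref{sec:crbm} presents the upper bounds and Section~\ref{sec:tight} the matching lower bounds. Section~\ref{sec:concl} discusses what remains open. The longer proofs are collected in the Appendix.

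\section{The Sensorimotor Loop}\label{sec:loop}

We use the reactive sensorimotor loop (SML) of \citet{MGA14}. The sensor states form the set $\Sscr=\{0,1\}^k$ and the actions form the set $\Ascr=\{0,1\}^n$. The embodiment consists of two Markov kernels. The first, $\beta(w;s)$, is the probability of sensing $s$ in the world state $w$. The second, $\alpha(w,a;dw')$, is the law of the next world state after the action $a$.

Fix a set $\Wcal$ of world states of interest, and let $\Scal$ consist of all $s$ with $\beta(w;s)>0$ for some $w\in\Wcal$. Only the rows of a policy indexed by $\Scal$ matter on $\Wcal$. We therefore restrict all policies and policy models to these rows, and regard them as points and subsets of the polytope $\Delta=\Delta^\Scal_\Ascr$ of stochastic matrices $\pi(s;a)$. The behavior of a policy is the kernel
\[
\psi(\pi)(w;dw')=\sum_{s\in\Scal}\sum_{a\in\Ascr}\beta(w;s)\,\pi(s;a)\,\alpha(w,a;dw'),\qquad w\in\Wcal .
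\]
Since $\psi$ is affine, $\Bcal=\psi(\Delta)$ is a polytope. Its dimension $d$ is the \emph{embodied behavior dimension}, written $d^\Scal$ in the cited work. A model $\Mcal\subseteq\Delta$ is an \emph{embodied universal approximator} on $\Scal$ if $\psi(\overline{\Mcal})=\Bcal$.

Throughout, $\log$ has base two, $H$ is the binary entropy function, and $\eta(\gamma)=1-H(\gamma)$. The function $\eta$ increases from $0$ to $1$ on $[\frac12,1]$.

\section{Sparse Representation of Embodied Behaviors}\label{sec:sparse}

\citet[Lemma~1]{MGA14} showed that each behavior is generated by a policy with at most $|\Scal|+d$ non-zero entries. We need a version in which the policy varies continuously with the behavior. It is an instance of the coherent sections of \citet{BS92}, and a proof is included in Appendix~\ref{app:section}.

\begin{lemma}\label{lem:section}
There is a continuous map $\iota\colon\Bcal\to\Delta$ with $\psi\circ\iota=\mathrm{id}$ such that $\iota(y)$ has at most $|\Scal|+d$ non-zero entries for every $y$, and at most $|\Scal|+d-1$ for $y$ in the relative boundary $\partial\Bcal$.
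\end{lemma}

Boundary behaviors are thus slightly cheaper than interior ones. For a model that is sufficiently well connected, the boundary is all that needs to be checked.

\begin{lemma}\label{lem:contract}
Let $d\geq1$. Suppose that the set of policies with at most $|\Scal|+d-1$ non-zero entries lies in $\overline{\Mcal}$ and can be contracted to a point within $\overline{\Mcal}$. Then $\Mcal$ is an embodied universal approximator on $\Scal$.
\end{lemma}

\begin{proof}
Apply the contraction to $\iota(\partial\Bcal)$ and compose with $\psi$. This contracts $\partial\Bcal$ to a point within $\psi(\overline{\Mcal})$. If $\psi(\overline{\Mcal})$ omitted an interior point of $\Bcal$, radial projection from that point would make the identity map of the $(d-1)$-sphere $\partial\Bcal$ homotopic to a constant, which is impossible.
\end{proof}

\section{Conditional Restricted Boltzmann Machines}\label{sec:crbm}

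\subsection{Definitions}

\begin{definition}
The model $\RBM^k_{n,m}$, with $k$ input, $n$ output, and $m$ hidden units, consists of the policies
\[
\pi(s;a)=\frac1{Z(s)}\sum_{z\in\{0,1\}^m}\exp\big(z^\top Wa+z^\top Vs+b^\top a+c^\top z\big),
\]
where $W,V,b,c$ are real and $Z(s)$ normalizes the row. For $k=0$ this is the restricted Boltzmann machine $\RBM_{n,m}$.
\end{definition}

Write $\spl(t)=\ln(1+e^t)$. Summing over $z$ shows that $\ln\pi(s;a)$ is the sum of $b^\top a$, a function of $s$, and $m$ terms $\spl(\ell(s,a))$ with arbitrary affine functions $\ell$. We refer to such a term as a \emph{unit}. The models are nested in $m$, since a unit may be constant.

\begin{problem}
Determine the least $m$, denoted $m^*(\nu,d,n)$, such that $\RBM^k_{n,m}$ is an embodied universal approximator on $\Scal$ for every $k$ and every SML with $|\Scal|=\nu$ and embodied behavior dimension $d$.
\end{problem}

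In this notation, the theorem of \citet{MGA14} reads $m^*(\nu,d,n)\leq\nu+d-1$.

\subsection{Approximation of Sparse Policies}

The following known result is our point of comparison.

\begin{proposition}[{\citealp[Theorem~1]{MA11}}]\label{prop:edges}
A probability distribution on $\{0,1\}^v$ whose support is covered by $m+1$ edges of the cube lies in the closure of $\RBM_{v,m}$.
\end{proposition}

Applying it to $\pi(s;a)/|\Scal|$ and conditioning on $s$ gives the same statement for policies and $\RBM^k_{n,m}$. In particular, $N-1$ hidden units suffice for a policy with $N$ non-zero entries. Our main technical result reduces this number by half, whether or not any two entries are adjacent.

\begin{theorem}\label{thm:sparse}
For every $\eps>0$ there are $\kappa>0$ and $N_0$ with the following property. Let $N\geq N_0$, $n\leq2^{\kappa N}$, and $m\geq(\frac12+\eps)N$. Then, for every $k\geq0$ and $\Scal\subseteq\{0,1\}^k$, every policy in $\Delta^\Scal_\Ascr$ with at most $N$ non-zero entries lies in the closure of $\RBM^k_{n,m}$.
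\end{theorem}

The case $k=0$ says that $\RBM_{n,m}$ approximates every distribution supported on $N$ points.

The proof occupies Appendices~\ref{app:blocks}--\ref{app:network}. To see the idea, consider a deterministic policy. A hidden unit with large input weights computes a threshold function of $s$, and it passes the result to every output unit with a separate weight. Hence it is enough to find threshold functions whose span contains, for each output bit, a function with the right signs on $\Scal$. We obtain about $|\Scal|/2$ such functions from a sparse code that corrects the erasure of a random half of the points. For a stochastic policy we reveal the action in $O(\log^4N)$ stages, and the bits already revealed serve as further inputs. The threshold functions again cost about half a unit per entry. The branching between actions and their exact probabilities cost only $O(\eps N)$ further units.

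\subsection{Embodied Universal Approximation}

We can now state the improved bounds for the SML.

\begin{theorem}\label{thm:main}
Consider any SML, and let $N=|\Scal|+d$. The model $\RBM^k_{n,m}$ is an embodied universal approximator on $\Scal$ in each of the following cases.
\begin{enumerate}
\item[(a)] $m\geq(\frac12+\eps)N$, $N\geq N_0$, and $n\leq2^{\kappa N}$, where $\eps>0$ is arbitrary and $N_0$ and $\kappa>0$ depend only on $\eps$.
\item[(b)] $m\geq N-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:section} and Theorem~\ref{thm:sparse}.

For (b) we may assume $d\geq1$, since for $d=0$ all policies have the same behavior. Let $\pi$ have at most $N-1$ non-zero entries. Let $\pi^{(i)}$ be the policy that samples an action from $\pi$ and then sets its first $i$ bits to zero. Every policy on the segment from $\pi^{(i-1)}$ to $\pi^{(i)}$ is supported on at most $N-1$ edges in direction $i$. By Proposition~\ref{prop:edges}, it lies in the closure of the model. The path $\pi^{(0)},\dots,\pi^{(n)}$ depends continuously on $\pi$ and always ends at the policy with constant action $0$. Hence Lemma~\ref{lem:contract} applies.
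\end{proof}

As in the original theorem, the size of the controller can be chosen without knowing $\alpha$ and $\beta$. Part (b) saves only one unit. Its interest is that it is exactly optimal, as we show next.

\section{Tightness of the Bounds}\label{sec:tight}

A lower bound has to take into account that the controller may choose among all policies with a given behavior. We first describe an embodiment that leaves no choice.

\begin{example}\label{ex:rigid}
Let $d\geq2$, $\Scal\subseteq\{0,1\}^k$, $s_1\in\Scal$, and $N=|\Scal|+d\leq2^n$. Take $N-1$ distinct actions. Assign $d$ of them to $s_1$ and one to each other state in $\Scal$. Let $\pi^*$ choose uniformly among the assigned actions.

Pick distinct unit vectors $v_s\in\R^d$, $s\in\Scal$, with positive entries. Define $x\colon\Ascr\to[0,1]^d$ as follows. The action assigned to $s\neq s_1$ is mapped to $v_s$. The actions assigned to $s_1$ are mapped to $d$ affinely independent points of the hyperplane $\langle v_{s_1},\cdot\rangle=1$ that are very close to $v_{s_1}$. All other actions are mapped to $0$. Then $\langle v_s,x(a)\rangle\leq1$, with equality exactly when $a$ is assigned to $s$. Let the world states be $\Wcal=\{1,\dots,d\}$, put $C_w=\sum_sv_s(w)$, and define
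\[
\beta(w;s)=v_s(w)/C_w,\qquad\alpha(w,a;1)=x_w(a),\qquad\alpha(w,a;2)=1-x_w(a).
\]
A behavior is determined by the $d$ numbers $y_w=\psi(\pi)(w;1)$. The dimension is exactly $d$, as one sees by varying row $s_1$ over its assigned actions and one unassigned action. Furthermore,
\[
\sum_wC_wy_w=\sum_{s,a}\pi(s;a)\langle v_s,x(a)\rangle\leq|\Scal|,
\]
with equality exactly when $\pi$ uses only assigned actions. Among such policies, $y$ determines row $s_1$ by affine independence. Thus $\pi^*$ is the only policy with behavior $\psi(\pi^*)$.
\end{example}

We combine this example with the function counting bound \citep{Cover65}. On any list of $Q$ points in $\R^m$, affine functions produce at most $2\sum_{j\leq m}\binom{Q-1}{j}$ sign vectors in $\{\pm1\}^Q$.

\begin{theorem}\label{thm:lower}
Fix $k$, a non-empty $\Scal\subseteq\{0,1\}^k$, and $d\geq2$. Let $N=|\Scal|+d$ and $n'=n-\lceil\log N\rceil\geq1$. If $\RBM^k_{n,m}$ is an embodied universal approximator for every SML with these $\Scal$ and $d$, then
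\begin{equation}\label{eq:lower}
\Pr\big[\Bin(N-2,\tfrac12)\leq m\big]^{\,n'}\;\geq\;2^{-m(N-1)}.
\end{equation}
In particular, $m\geq\frac N2\big(1-\sqrt{N/n'}\big)-1$.
\end{theorem}

\begin{proof}
In Example~\ref{ex:rigid}, use $\lceil\log N\rceil$ bits to give the $Q=N-1$ assigned actions fixed distinct labels. Choose their other $n'$ bits arbitrarily. For each of the $2^{Qn'}$ choices, $\pi^*$ lies in the closure of the model. So the model contains a policy $\pi$ with $\pi(s;a\oplus e_i)<2^{-m}\pi(s;a)$ for every assigned pair $(s,a)$ and every non-label bit $i$, where $\oplus e_i$ flips that bit.

Let $z_a$ be a most probable hidden state given $(s,a)$. Given $s$, the configuration $(a,z_a)$ has probability at least $2^{-m}\pi(s;a)$, so it is more probable than $(a\oplus e_i,z_a)$. This means that
\[
(2a_i-1)\,(W^\top z_a+b)_i>0 .
\]
There are $2^{mQ}$ lists $(z_a)$. For each list, the function counting bound limits the possible values of bit $i$ on the $Q$ actions. Consequently
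$2^{Qn'}\leq2^{mQ}\big(2\sum_{j\leq m}\binom{Q-1}{j}\big)^{n'}$,
which is~\eqref{eq:lower}. If $m=N/2-1-t$ with $t>0$, Hoeffding's inequality and~\eqref{eq:lower} give $2t^2n'/N\leq N^2/2$. This proves the last claim.
\end{proof}

The upper and lower bounds fit together as follows. The details are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sharp}
Let $d\geq2$, $N=\nu+d$, and $m^*=m^*(\nu,d,n)$. Limits refer to $N\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $n/N\to\infty$. Then $m^*/N\to\frac12$ if and only if $\log n=o(N)$.
\item[(b)] Suppose that $(\log n)/N\to\eta(\gamma)$ with $\frac12<\gamma<1$. Then $\liminf m^*/N\geq\gamma$. If also $d=o(N)$, then $m^*/N\to\gamma$.
\item[(c)] For every $N$ and $n\geq N^22^N$, we have $m^*=N-2$.
\end{enumerate}
\end{corollary}

Thus a cost of one hidden unit per policy entry is necessary only for action encodings of exponential length. Across the whole range from superlinear to subexponential length, the worst-case cost is one half.

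\section{Conclusions}\label{sec:concl}

We have halved the number of hidden units known to suffice for embodied universal approximation. We have also identified the optimal constant for superlinear, subexponential $n$, and the exact optimum among bounds that depend only on $|\Scal|$ and $d\geq2$.

Two ranges remain open. For $n=O(N)$ the upper bound holds, but we do not claim that it is optimal; for very small $n$ the results quoted in the introduction can be better. For exponential $n$ below the range of Corollary~\ref{cor:sharp}(c), and $d$ not negligible compared with $|\Scal|$, our bounds need not meet. The threshold $N_0$ in our proof is large, so for the hexapod values $|\Scal|=63$ and $d=3$ only the bound $N-2=64$ applies. Finally, like the original theorem, ours concerns representation with unbounded weights. It says nothing about training or about the mixing time of Gibbs sampling.

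\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:section}}\label{app:section}

Let $\psi_0$ be the linear part of $\psi$, and let $L(G)$ be the direction space of a face $G$ of $\Delta$. If $\pi$ lies in the relative interior of $G$, then the smallest face of the fiber $\psi^{-1}(\psi(\pi))$ containing $\pi$ has direction space $L(G)\cap\ker\psi_0$. Hence the edges of all fibers have only finitely many directions. Choose a linear function $\ell$ that vanishes on none of these directions. It has a unique minimizer $\iota(y)$ on each fiber $\psi^{-1}(y)$. The minimum value is a polyhedral convex function on $\Bcal$ and so is continuous. Therefore $\iota$ has a closed graph, and it is continuous by compactness.

Let $\iota(y)$ lie in the relative interior of $G$, so that it has $|\Scal|+\dim G$ non-zero entries. Since $\iota(y)$ is a vertex of its fiber, $\psi_0$ is injective on $L(G)$. Hence $\dim G\leq d$, and equality places $y$ in the relative interior of $\Bcal$. \qed

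\subsection{Blocks in Subsets of the Cube}\label{app:blocks}

From now on $0<\eps\leq1/100$ is fixed and $N$ is sufficiently large. Implied constants may depend on $\eps$ and on other fixed parameters, but never on the sets involved or on the dimension of the cube. The Hamming distance $\dist(\cdot,u)$ to a fixed vertex is an affine function on the cube. A \emph{threshold function} is a function $\one[h>0]$ with $h$ affine, and we may assume that $h$ has no zero on the cube. The indicator of a vertex is a threshold function. A linear space $\Vcal\subseteq\R^X$ \emph{realizes} $\sigma\in\{\pm1\}^X$ if some $f\in\Vcal$ satisfies $\sigma f>0$ at every point.

A \emph{block} of $Y\subseteq\{0,1\}^K$ is an affinely independent set $B\subseteq Y$ whose affine hull contains no other point of $Y$. Single points are blocks. Every function on a block extends to an affine function. A generic affine function vanishing on $B$, suitably scaled, gives an $h_B$ with
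\[
h_B=0\ \text{ on }B,\qquad|h_B|\geq1\ \text{ on }Y\setminus B .
\]
\citet{Baum88} used such hyperplanes for points in general position. The next lemma replaces that assumption. For the full cube, a much more precise result of this type is due to \citet{Od88}.

\begin{lemma}\label{lem:blocks}
Fix $t$. Let $X\subseteq Y\subseteq\{0,1\}^K$, with $|Y|\leq N$ and $|X|\geq N/\log^6N$. With probability $1-o(1)$, $t$ independent uniform points of $X$ are distinct and form a block of $Y$.
\end{lemma}

\begin{proof}
We use the following inequality of \citet[Theorem~2, in dimension one]{KT17}. For $p=\log_3(27/4)$ and non-negative $f,g,h$ on $\{0,1\}$,
\begin{equation}\label{eq:KT}
f(1)g(0)h(0)+f(0)g(1)h(0)+f(0)g(0)h(1)\leq\|f\|_p\|g\|_p\|h\|_p ,
\end{equation}
where the norms refer to counting measure. Let $\mu_1,\mu_2,\mu_3$ be non-zero reals and $w\in\R^K$. We claim that, for non-negative $f,g,h$ on $\{0,1\}^K$,
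\begin{equation}\label{eq:triples}
\sum_{\mu_1x+\mu_2y+\mu_3z=w}f(x)g(y)h(z)\leq\|f\|_p\|g\|_p\|h\|_p .
\end{equation}
For $K=1$ the solutions form a coplanar subset of $\{0,1\}^3$ with no two points adjacent. Such a set is an antipodal pair, or consists of at most three points of equal parity. In the first case, use H\"older's inequality and $p\leq3$. In the second case, complement variables so that the set lies in $\{100,010,001\}$, and use~\eqref{eq:KT}. For larger $K$, the solution set is a product over the coordinates. As in the cited paper, apply the induction hypothesis to the slices with fixed last coordinates, and then the case $K=1$ to the norms of the slices. This proves~\eqref{eq:triples}. Since $3/p<7/4$, each such equation has at most $N^{7/4}$ solutions in $Y^3$.

We now count the tuples $(y_1,\dots,y_t)\in Y^t$ that fail. An affine space of dimension less than $t$ contains at most $2^t$ vertices of the cube. So at most $t2^tN^{t-1}$ tuples are affinely dependent. Suppose that a tuple is independent and that another point $y_0\in Y$ equals $\sum_i\lambda_iy_i$, with $\sum_i\lambda_i=1$. Then at least two of the $\lambda_i$ are non-zero. Also, $\lambda$ is the unique solution of a set of equations with coefficients and right-hand sides in $\{0,1\}$, so it has at most $2^{2^{t+1}}$ possible values. Fix $\lambda$, two indices with non-zero coefficients, and the other $t-2$ points. At most $N^{7/4}$ choices remain. In total $O(N^{t-1/4})=o(|X|^t)$ tuples fail.
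\end{proof}

\subsection{Sign Vectors from Sparse Codes}

We use the formula of \citet{Winder66}; see also \citet{Zas75}. If a real matrix has $M$ rows, all non-zero, then its column space realizes exactly $\sum_E(-1)^{|E|-\operatorname{rank}E}$ sign vectors, where $E$ ranges over all subsets of the row indices. Independent sets contribute $1$ and dependent sets at least $-1$. Hence
\begin{equation}\label{eq:winder}
\Pr[\text{a uniform sign vector is not realized}]\leq2\Pr[\text{a uniform set of rows is dependent}].
\end{equation}
To make the right side small, we use a random sparse parity-check matrix with expurgation, in the manner of \citet{Gal63}.

\begin{lemma}\label{lem:code}
Fix $\gamma\in[2\eps,1-\eps]$. Let $X\subseteq Y$ be as in Lemma~\ref{lem:blocks}, and let $M=|X|$. There is a linear space $\Vcal\subseteq\R^X$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\tau\in\{\pm1\}^X$, the space $\tau\Vcal=\{\tau f:f\in\Vcal\}$, extended by zero to $Y$, lies in the span of at most $(\gamma+9\eps)M$ threshold functions on $Y$.
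\item[(b)] Any real values on any set of at most $\eps M$ points are attained by a member of $\Vcal$.
\item[(c)] If $\gamma\geq\frac12$, then $\Vcal$ realizes all but a fraction $16\cdot2^{-\eta(\gamma+\eps)M}$ of the sign vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r=\lceil1/\eps\rceil$, an odd prime $q$ with $q^\eps\geq2$, and a large constant $t$ to be specified. Draw $\lceil(\gamma+3\eps)M/r\rceil$ independent uniform tuples $(y_1,\dots,y_t)\in X^t$. For each tuple, form $r$ columns $\sum_i\pm e_{y_i}$, with all signs independent and uniform. Call the resulting matrix $A$. A \emph{codeword} is a vector $\lambda\in\mathbb F_q^X$ with $\lambda^\top A=0$. A vector is \emph{heavy} if its weight, the size of its support, is at least $\eps M$, and \emph{light} otherwise.

Fix a heavy $\lambda$. Suppose that $J$ positions of a tuple lie in its support. A column of this tuple is orthogonal to $\lambda$ with probability
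\[
\frac1q\sum_{\zeta^q=1}\ \prod_{i=1}^t\frac{\zeta^{\lambda(y_i)}+\zeta^{-\lambda(y_i)}}2\;\leq\;\frac1q+\omega^J,
\]
where $\omega<1$ depends only on $q$. The variable $J$ stochastically dominates $\Bin(t,\eps)$. So we can fix $t$, independently of $\lambda$ and $M$, such that $\mathbb E(1/q+\omega^J)^r\leq q^{-r(1-\eps/2)}$. By independence of the tuples,
\begin{equation}\label{eq:codeword}
\Pr[\lambda\text{ is a codeword}]\leq q^{-(1-\eps/2)(\gamma+3\eps)M}\leq q^{-(\gamma+2\eps)M}.
\end{equation}

We choose $A$ with three properties. First, no codeword has weight in $[\eps M,2\eps M]$. There are at most $2^Mq^{2\eps M}\leq q^{3\eps M}$ candidates, so by~\eqref{eq:codeword} this fails with probability at most $2^{-M}$. Second, the tuples that are not blocks of $t$ distinct points contain at most $\eps M$ points altogether. By Lemma~\ref{lem:blocks} and Markov's inequality, this fails with probability $o(1)$. Third, if $\gamma\geq\frac12$, then at most a fraction $8\cdot2^{-\eta(\gamma+\eps)M}$ of the sets $E\subseteq X$ contain the support of a heavy codeword. Indeed, the fraction of sets with $|E|>(\gamma+\eps)M$ is at most $2^{-\eta(\gamma+\eps)M}$. Each other set contains such a support with probability at most $q^{-\eps M}\leq2^{-M}$, by~\eqref{eq:codeword}. So the third property fails with probability at most $\frac14$.

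By the first property, the sum of two light codewords is light. The light codewords therefore form a linear space. Their average weight is $(1-1/q)$ times the size of the union of their supports, so this union has at most $2\eps M$ points. Let $X^*$ consist of this union and the points of the exceptional tuples. Then $|X^*|\leq3\eps M$. Let $\Vcal$ be spanned by the columns of the non-exceptional tuples and the indicators of the points of $X^*$. Thus $\Vcal$ is the direct sum of $\R^{X^*}$ and the column space of the matrix $A'$ formed by the rows of $A$ outside $X^*$.

A real dependence among some rows of $A'$ gives a primitive integer dependence among them, and hence a non-zero codeword. This codeword vanishes on $X^*$, so it is heavy, and its weight exceeds $2\eps M$. This proves (b). Together with the third property and~\eqref{eq:winder}, it also proves (c).

For (a), let $z$ be a column belonging to a block $B$. Let $\ell$ be affine and equal to $\tau z\in\{\pm1\}$ on $B$. For large $C$ we have, on all of $Y$,
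\[
\tau z=2\cdot\one[Ch_B+\ell>0]-\one[h_B>-\tfrac12]-\one[h_B>\tfrac12].
\]
Each block thus needs $r+2$ threshold functions. Their total number is at most $(1+2\eps)(\gamma+3\eps)M+r+2\leq(\gamma+6\eps)M$. The points of $X^*$ add at most $3\eps M$.
\end{proof}

We will also need to prescribe a few values exactly.

\begin{lemma}\label{lem:cone}
Suppose that $\Vcal\subseteq\R^X$ realizes every sign vector that agrees with $\sigma$ outside $E\subseteq X$. Then any real values on $E$ are attained by some $f\in\Vcal$ with $\sigma f>0$ outside $E$.
\end{lemma}

\begin{proof}
The restrictions to $E$ of the functions with $\sigma f>0$ outside $E$ form a convex cone that meets every open orthant of $\R^E$. Such a cone lies in no closed half-space through the origin, so it equals $\R^E$.
\end{proof}

\subsection{Revealing the Action in Stages}

Let $T\subseteq\Scal\times\Ascr$ be the support of the policy in Theorem~\ref{thm:sparse}. By Proposition~\ref{prop:edges} we may assume $N/2\leq|T|\leq N$. Consider a subset $T'\subseteq T$ and a partition of the action bits into possibly empty sets $I_1,\dots,I_{P+1}$. The \emph{prefix} $v_{\leq j}$ of $v=(s,a)$ consists of $s$ and the action bits in $I_1\cup\dots\cup I_j$. Write $T_j=\{v_{\leq j}:v\in T'\}$. Put $\chi(0)=\chi(1)=0$ and $\chi(l)=1+\lceil\log l\rceil$ for $l\geq2$.

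The next lemma arranges that each prefix branches only into a center and some of its neighbors. Its first step is a hitting argument of the kind used for $\eps$-nets \citep{HW87}.

\begin{lemma}\label{lem:stages}
One can choose $T'$ and the partition with $|T\setminus T'|\leq\eps N$, $T_0=\Scal$, $P=O(\log^4N)$, and $|I_1\cup\dots\cup I_P|\leq N$, such that the following hold.
\begin{enumerate}
\item[(a)] The extensions in $T_j$ of each $u\in T_{j-1}$ form a \emph{star}. They are a \emph{center} $(u,\xi_u)$ and \emph{leaves} $(u,\xi_u\oplus e_i)$, $i\in L_u$, where $L_u\subseteq I_j$. At stage $P+1$ there are no leaves.
\item[(b)] Summed over all stages, $\sum_u\chi(|L_u|)\leq\eps N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Greedily choose a set $I$ of at most $N$ action bits that, together with $s$, distinguish the points of $T$. Reveal each bit of $I$ at an independent exponential time of mean one. Put
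\[
\theta=\frac{\eps}{30\ln^3N},\qquad t_j=N^{-2}(1+\theta)^j .
\]
Let $P_0$ be the first index with $t_{P_0}\geq2\ln N$, so that $P_0\leq3(\ln N)/\theta$. Let $I_j$ contain the bits revealed in $(t_{j-1},t_j]$. Let $\mathcal E$ be the following event: all bits of $I$ are revealed in $(t_0,t_{P_0}]$, and whenever two points of $T$ differ in $\rho\geq1$ bits of $I$, one of these is revealed by time $3(\ln N)/\rho$. A union bound gives $\Pr[\mathcal E]\geq1-3/N$.

At any time, the points of $T$ that agree in $s$ and in the revealed bits form a class. Its representative is its first point in a fixed ordering of $T$. Call $v$ \emph{bad at stage $j$} if it differs in at least two bits of $I_j$ from the representative of its class at time $t_{j-1}$. Condition on the history up to that time, and suppose that the two points differ in $\rho$ bits of $I$. None of these has been revealed. Each falls into $I_j$ independently, with probability at most $\theta t_{j-1}$. If $\rho t_{j-1}>3\ln N$, then $\mathcal E$ fails. Otherwise $v$ is bad with probability at most $\frac12(3\theta\ln N)^2$. So the number of points that are ever bad, multiplied by the indicator of $\mathcal E$, has expectation at most
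\[
NP_0\cdot\tfrac92\theta^2\ln^2N\leq0.45\,\eps N .
\]
Fix an outcome in $\mathcal E$ with at most $\eps N$ bad points, and delete them to obtain $T'$.

A representative stays a representative and is never bad afterwards. In particular $T_0=\Scal$. If a class at time $t_{j-1}$ contains a surviving point $v$, then its representative also survives, since it agrees with $v$ at all earlier stages. Take its prefix in $T_j$ as the center. With the bits outside $I$ as the last stage, this gives (a). The total number of leaves is $|T'|-|\Scal|\leq N$.

To obtain (b), split each $I_j$, $j\leq P_0$, into $2^r$ successive stages, assigning its bits independently and uniformly. Property (a) is preserved. A star with $l$ leaves becomes $2^r$ stars, each with $\Bin(l,2^{-r})$ leaves, together with some stars without leaves. Since $\chi(x)\leq\min\{3\sqrt x,\,x(x-1)\}$, their expected contribution to (b) is at most
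\[
\min\{3\sqrt{l2^r},\ l^22^{-r}\}.
\]
Use the first term for $2^r\leq l$ and the second otherwise. The sum over all $r\geq0$ is then at most $13l$. Hence some $r<\lceil13/\eps\rceil$ and some splitting satisfy (b), with $P=2^rP_0=O(\log^4N)$.
\end{proof}

\subsection{Threshold Functions Shared by the Stages}

Fix the objects of Lemma~\ref{lem:stages}. For $i\in I_j$, define a sign vector on $T_{j-1}$ by $\sigma_i(u)=2(\xi_u)_i-1$. Given sets $\Psi_j$ of threshold functions on $T_j$, let $\Vcal_j$ be the span of $\Psi_0\cup\dots\cup\Psi_j$, regarded as functions on $T_j$. Put $D=N/\log^5N$.

\begin{lemma}\label{lem:pool}
There is $\kappa>0$, depending only on $\eps$, such that for $n\leq2^{\kappa N}$ one can choose $\Psi_0,\dots,\Psi_P$ with $\sum_j|\Psi_j|\leq(\frac12+22\eps)N$ and the following properties.
\begin{enumerate}
\item[(a)] For $j\leq P$ and $i\in I_j$, the space $\Vcal_{j-1}$ realizes every sign vector that differs from $\sigma_i$ in at most $D$ places.
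\item[(b)] For $i\in I_{P+1}$, the space $\Vcal_P$ realizes $\sigma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The forest.} Let $X_0=\Scal$, let $X_j\subseteq T_j$ be the set of leaves of the stars of stage $j$, and let $X$ be the disjoint union of $X_0,\dots,X_P$. We call the elements of $X$ nodes. The parent of a node outside $X_0$ is its longest proper prefix in $X$. Extending a node by centers only gives a bijection $X_0\cup\dots\cup X_j\to T_j$, and we identify these sets. Then $\sigma_i$ is the restriction of the sign vector $2a_i-1$ on $X\cong T'$, which we also denote by $\sigma_i$. Note that $N/3\leq|X|\leq N$.

Let $f_j$ be functions on $T_j$ that vanish outside $X_j$. Their sum $F$, as a function on $T_P\cong X$, satisfies
\begin{equation}\label{eq:forest}
F(v)=F(\operatorname{parent}(v))+f_j(v),\qquad v\in X_j,
\end{equation}
where the first term is zero for $j=0$. On $X_0\cup\dots\cup X_j\cong T_j$ it agrees with $f_0+\dots+f_j$.

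\emph{Choice of the functions.} Let $K=\lceil1/\eps\rceil$. Give each node a \emph{level} in $\{0,\dots,K-1\}$, equal to its depth in the forest plus a constant, modulo $K$. Choose the constant so that at most $\eps N$ nodes have level $0$. A \emph{group} consists of all nodes of one stage and one level. Call it \emph{plain} if its level is $0$ or its size is less than $\eps N/(K(P+1))$, and \emph{coded} otherwise. Coded groups have size $\Omega(N/\log^4N)$.

For a plain group in $X_j$, put the indicators of its points into $\Psi_j$. For a coded group $G\subseteq X_j$, let $\Vcal_G$ be the space given by Lemma~\ref{lem:code} for $G\subseteq T_j$ and $\gamma=\frac12$. Draw independent uniform sign vectors $\tau_G$, and put into $\Psi_j$ the threshold functions that the lemma provides for $\tau_G\Vcal_G$. Finally, apply Lemma~\ref{lem:code} to all of $T_P$ with $\gamma=2\eps$ and $\tau=1$, and add the resulting functions to $\Psi_P$. These three steps use at most $2\eps N$, $(\frac12+9\eps)N$, and $11\eps N$ functions.

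Put $c=\frac12\eta(\frac12+\eps)$. Choose $0<\delta<\frac12$ with $H(\delta)\leq c/2$, and let $\kappa=c\,\eps\,\delta^K/(6K^2)$. Say that a coded group $G$ \emph{fails for $i$} if $\tau_G\Vcal_G$ misses some sign vector within distance $\delta|G|$ of $\sigma_i|_G$. By Lemma~\ref{lem:code}(c), this has probability at most
\[
16\cdot2^{(H(\delta)-2c)|G|}\leq2^{-c|G|}.
\]
So with probability $1-o(1)$, no group fails for any of the at most $N$ bits in $I_1\cup\dots\cup I_P$. For fixed $i$, different groups fail independently. The probability that, for some $i$, the failing groups contain more than $U=2\kappa N/c$ nodes is therefore at most $n\,2^{K(P+1)}2^{-2\kappa N}=o(1)$. Fix signs $\tau_G$ for which neither event occurs.

\emph{Proof of (a).} Since $D\leq\delta|G|$ for every coded group, the desired signs can be realized on each group separately. Choose $f_0,f_1,\dots,f_{j-1}$ in turn with these signs, each so large that it dominates the first term of~\eqref{eq:forest}.

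\emph{Proof of (b).} Fix $i$. We define a set $Z$ of nodes, going from level $K-1$ down to level $0$. Let $Z_h$ denote its part of level $h$, with $Z_K=\emptyset$. At level $h$, mark the parents of the nodes in $Z_{h+1}$. Let $Z_h$ consist of the marked nodes and of all coded groups of that level that fail for $i$ or have more than a fraction $\delta$ of their nodes marked. Then $|Z_h|\leq U+|Z_{h+1}|/\delta$, and so
\[
|Z|\leq K^2\delta^{-K}U=\eps N/3\leq\eps|X| .
\]

We choose $f_0,\dots,f_P$ in turn such that $F=0$ on $Z$ and $\sigma_iF>0$ elsewhere. On a plain group, $f_j$ is arbitrary, so there is nothing to check. Let $G$ be coded. Its level is positive, so every node of $G\cap Z$ is a root or has its parent in $Z$. At these nodes the first term of~\eqref{eq:forest} is zero. If $G\subseteq Z$, take $f_j=0$ on $G$. Otherwise $G$ does not fail and $|G\cap Z|\leq\delta|G|$. Lemma~\ref{lem:cone} then gives a member of $\tau_G\Vcal_G$ that vanishes on $G\cap Z$ and has the signs $\sigma_i$ on $G\setminus Z$. Take a large multiple of it.

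By Lemma~\ref{lem:code}(b), the functions added last to $\Psi_P$ span a function equal to $\sigma_i$ on $Z$. Adding a small positive multiple of it to $F$ realizes $\sigma_i$ everywhere.
\end{proof}

\subsection{Construction of the Network}\label{app:network}

A unit that computes a threshold function also adds a large unwanted function of the prefix to the log-probability. We choose the units from the last stage to the first, so that earlier stages can absorb these terms. \citet{MR17} handle unwanted lower-order interactions in a similar way. The next lemma applies to any $T'\subseteq T$ with $T_0=\Scal$, any partition, and any sets $\Psi_j$.

\begin{lemma}\label{lem:assemble}
Suppose that for each $1\leq j\leq P+1$ and each $g\colon T_j\to\R$ there is a sequence of functions on $T_{j-1}\times\{0,1\}^{I_j}$ of the form
\begin{equation}\label{eq:step}
G(u,\xi)=g'(u)+\sum_{i\in I_j}f_i(u)\,\xi_i+(\text{a sum of $r_j$ units}),\qquad f_i\in\Vcal_{j-1},
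\end{equation}
with $g'$ arbitrary, that tends to $g$ on $T_j$ and to $-\infty$ elsewhere. Then every policy $\pi$ with support $T$ lies in the closure of $\RBM^k_{n,m}$ for $m=\sum_j|\Psi_j|+\sum_jr_j+|T\setminus T'|$.
\end{lemma}

\begin{proof}
Let $\Omega_j=\{v:v_{\leq j}\in T_j\}$, write $v_{>j}$ for the remaining bits of $v$, and put $\Psi_{P+1}=\emptyset$. Let $\Fcal_j$ be the set of functions on $\Omega_j$ of the form
\[
F(v)=g(v_{\leq j})+\sum_{\phi\in\Psi_0\cup\dots\cup\Psi_j}\phi(v)\,w_\phi^\top v_{>j}+(\text{a sum of $m_j$ units}),
\]
where $m_j=\sum_{l>j}(|\Psi_l|+r_l)$, and $g$ and the vectors $w_\phi$ are arbitrary. We show by downward induction that the restriction of $\pi\one_{T'}$ to $\Omega_j$ lies in the closure of $\exp(\Fcal_j)$. For $j=P+1$, take $g=\ln\pi$.

Let $F\in\Fcal_j$. For $\phi=\one[h>0]\in\Psi_j$ we have
\begin{equation}\label{eq:convert}
\spl\big(Ch+w_\phi^\top v_{>j}\big)-C\max\{h,0\}\;\longrightarrow\;\phi\,w_\phi^\top v_{>j}\qquad(C\to\infty).
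\end{equation}
The subtracted term depends only on $v_{\leq j}$. Hence $F$ is a limit of functions $\tilde g(v_{\leq j})+R(v)$, where $R$ consists of $m_j+|\Psi_j|$ units and of the terms with $\phi\in\Psi_0\cup\dots\cup\Psi_{j-1}$. For $j\geq1$, the same formula defines $R$ on all of $\Omega_{j-1}$. Keep $R$ fixed and apply the hypothesis to $\tilde g$. Then $G+R\in\Fcal_{j-1}$, and $\exp(G+R)$ tends to $\exp(\tilde g+R)$ on $\Omega_j$ and to zero on $\Omega_{j-1}\setminus\Omega_j$. This completes the induction.

Apply~\eqref{eq:convert} once more for $j=0$. We find that $\pi\one_{T'}$ is a limit of functions $e^F$ on $\Scal\times\Ascr$, where $F$ is a function of $s$ plus $m_0+|\Psi_0|$ units. For $v\in T\setminus T'$, we eventually have $F(v)<\ln\pi(v)$. Add the unit $\spl(c-C\dist(\cdot,v))$ with $\spl(c)=\ln\pi(v)-F(v)$. As $C\to\infty$, it corrects the value at $v$ and changes nothing else. Now $e^F\to\pi$. Normalizing the rows removes the function of $s$ and preserves the limit.
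\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take the objects of Lemmas~\ref{lem:stages} and~\ref{lem:pool}. We verify the hypothesis of Lemma~\ref{lem:assemble} for given $j$ and $g$.

For $u\in T_{j-1}$, write $\zeta=\xi\oplus\xi_u$ and $\zeta(A)=\sum_{i\in A}\zeta_i$. Thus $\zeta_i$ equals $-\sigma_i(u)\xi_i$ plus a constant depending on $u$. Put $R_u=\lceil\log|L_u|\rceil$ if $|L_u|\geq2$, and $R_u=0$ otherwise. Choose sets $A_1,\dots,A_{R_u}\subseteq L_u$ such that any two elements of $L_u$ are separated by one of them. Let $\theta_{u,i}=g(u,\xi_u\oplus e_i)-g(u,\xi_u)+R_u\ln2$ for $i\in L_u$, and consider
\begin{equation}\label{eq:ideal}
g(u,\xi_u)+\sum_{i\in L_u}\theta_{u,i}\zeta_i-\sum_{i\in I_j\setminus L_u}\Lambda_{u,i}\zeta_i
+\sum_{r=1}^{R_u}\ln\frac{e^{-\Lambda\zeta(A_r)}+e^{-\Lambda\zeta(L_u\setminus A_r)}}2 .
\end{equation}
As $\Lambda$ and all $\Lambda_{u,i}$ tend to infinity, this tends to $g$ on the star of $u$. It tends to $-\infty$ if a bit outside $L_u$ is flipped or if two bits in $L_u$ are flipped. So it suffices to approximate~\eqref{eq:ideal} by functions of the form~\eqref{eq:step}, for each fixed $\Lambda$ and some $\Lambda_{u,i}\geq\Lambda$. Functions of $u$ alone can be ignored, because $g'$ is arbitrary.

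\emph{Stars with at most one leaf.} Let $E_i=\{u\in T_{j-1}:L_u=\{i\}\}$. We want the coefficient of $\xi_i$ to equal $-\sigma_i(u)\theta_{u,i}$ on $E_i$. Elsewhere it should have sign $\sigma_i(u)$ and modulus at least $\Lambda$. Suppose first that $|E_i|\leq D$; this includes stage $P+1$, where $E_i$ is empty. By Lemmas~\ref{lem:pool} and~\ref{lem:cone}, $\Vcal_{j-1}$ contains two functions with the signs $\sigma_i$ outside $E_i$, one with the required values on $E_i$ and one that vanishes there. Let $f_i$ be the first plus a large multiple of the second. No units are used.

If $|E_i|>D$, let $f_i$ be a large multiple of a function realizing $\sigma_i$. We correct its values on $E_i$ by units. Using Lemma~\ref{lem:blocks}, remove from $E_i$ blocks of $T_{j-1}$ of size $\lceil1/\eps\rceil$ until fewer than $\eps|E_i|$ points remain, and treat these as single blocks. This partitions $E_i$ into at most $2\eps|E_i|$ blocks. For each block $B$, let $\ell$ be an affine function equal to the required correction on $B$, and add the two units
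\[
\spl\big(Ch_B(u)+\ell(u)+C'(2\xi_i-1)\big)+\spl\big(Ch_B(u)-C'(2\xi_i-1)\big).
\]
Pairs of rectifiers with nearly equal hyperplanes are used in a related way by \citet{BELM20}. Let $C\to\infty$ and then $C'\to\infty$. The difference between the values at $\xi_i=1$ and $\xi_i=0$ tends to $\ell(u)$ for $u\in B$. It tends to $0$ if $h_B(u)\leq-1$, where both units vanish, and also if $h_B(u)\geq1$, where the terms in $\xi_i$ cancel. Up to a function of $u$, we have therefore added $\one_B(u)\ell(u)\xi_i$. Over all stages $\sum_i|E_i|\leq N$, so these corrections use at most $4\eps N$ units.

\emph{Stars with at least two leaves.} Fix such a $u$. For affine $\ell$, the unit $\spl(\ell(\xi)-C\dist(u',u))$ tends to $\one[u'=u]\spl(\ell(\xi))$ as $C\to\infty$. So units can be confined to the prefix $u$. Each logarithm in~\eqref{eq:ideal} is one unit plus an affine function of $\xi$. Since $\spl(\ell+C')-C'\to\ell$ as $C'\to\infty$, one more confined unit supplies the whole affine part and cancels $\sum_if_i(u)\xi_i$. This uses $\chi(|L_u|)$ units, and at most $\eps N$ over all stages.

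The numbers of units do not depend on $g$. Lemma~\ref{lem:assemble} now applies with
\[
m\leq(\tfrac12+22\eps)N+5\eps N+\eps N=(\tfrac12+28\eps)N .
\]
Since $\eps$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:cor}

Suppose that $\frac12<\gamma'<1$ and $\liminf(\log n)/N>\eta(\gamma')$. If $m\leq\gamma'N$, then the left side of~\eqref{eq:lower} is at most
\[
\exp\big(-n'\,2^{-(\eta(\gamma')+o(1))N}\big),
\]
which is eventually smaller than $2^{-N^2}$. Hence $m^*>\gamma'N$ for large $N$. This proves the lower bound in (b). Applied to a subsequence, it also proves the ``only if'' part of (a). The ``if'' part follows from Theorem~\ref{thm:main}(a) and the last claim of Theorem~\ref{thm:lower}.

For the upper bound in (b), let $\eps\leq1-\gamma$. By Lemma~\ref{lem:section} it suffices to treat a policy whose support $T$ has at most $N$ points. Let $T'$ contain one point of $T$ from each row, and take $P=0$. Apply Lemma~\ref{lem:code} with $X=Y=\Scal$. Since $\nu=(1-o(1))N$, we have $16n\,2^{-\eta(\gamma+\eps)\nu}\to0$. So for some $\tau$, the space $\tau\Vcal$ realizes all $n$ sign vectors $\sigma_i$ of the chosen actions. Large multiples of the realizing functions satisfy the hypothesis of Lemma~\ref{lem:assemble} with $r_1=0$. Thus $m^*\leq(\gamma+9\eps)\nu+d$.

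For (c), suppose that $m\leq N-3$. The left side of~\eqref{eq:lower} is then at most $\exp(-n'2^{-(N-2)})\leq\exp(-2N^2)$, which is smaller than the right side. So $m^*\geq N-2$, and Theorem~\ref{thm:main}(b) gives equality. \qed

\end{document}
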